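# The Critical Deviation in Misspecified Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with $N$ arms whose mean rewards may or may not be linear in known $d$-dimensional features. An algorithm with regret $B\le\sqrt{NT}$ on linear instances is known to suffer regret of order $\min\{T,NT/B\}$ on some nonlinear ones. We determine, up to logarithmic factors, how far from linear an instance must be for this penalty to disappear. The answer is given by an explicit norm $\|\cdot\|_\star$. For every feature set, one algorithm has regret $O(B)$ on linear instances and $O(\sqrt{NT})$ on all instances whose $\star$-distance from the linear model exceeds $B^{-1/2}$ times a polylogarithmic factor. No assumption is made on the sparsity of the deviation. We prove a matching lower bound against adaptive learners, which for $N\gtrsim d^{3/2}$ shows that this algorithm attains the critical radius in every symmetric norm at once. In particular, at the optimal linear regret $\tilde O(\sqrt{dT})$, the critical root-mean-square deviation is $\tilde\Theta(T^{-1/4})$, whatever the dimension and the number of arms.

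## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly pulls one of $N$ arms and is judged by its regret against the best arm. Without further structure, the minimax regret after $T$ rounds has order $\sqrt{NT}$, and the MOSS algorithm attains it (Audibert and Bubeck 2009). When the mean rewards are linear in known features of dimension $d\ll N$, the regret falls to $\tilde O(\sqrt{dT})$ (Lattimore and Szepesvári 2020, Chapter 22).

A learner seldom knows whether its features are adequate. It would like the second guarantee when they are, and the first when they are not. This is impossible in general, because a learner that trusts the features explores too little to find a single mispredicted good arm.

Ghosh, Chowdhury, and Gopalan (2017) observed that a conspicuous deviation is less dangerous, since it can be detected. Their Robust Linear Bandit (RLB) algorithm tests for linearity on $d+1$ arms and then commits to a linear or an unstructured method. They assume that interpolating from $d$ random arms mispredicts a further arm by at least $l$, with probability at least $1-\beta$. With a long enough test, their main theorem gives regret $\tilde O(d\sqrt T)$ on linear instances and $\tilde O(\sqrt{NT})+O(\beta T)$ under this assumption.

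This leaves two questions. (a) Which deviations can be detected without giving up the linear regret guarantee? (b) Can one algorithm attain regret $O(\sqrt{NT})$ under all of them, knowing neither their size nor their sparsity?

| Deviation from linearity | RLB | Cutkosky et al. (2020) | MRLB (proposed) |
|---|---|---|---|
| None | $d\sqrt T$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| RMS above $T^{-1/4}$ | $\sqrt{NT}+\beta T$ (†) | $\min\{T,N\sqrt{T/d}\}$ | $\sqrt{NT}$ |
| Arbitrary | $T$ | $\min\{T,N\sqrt{T/d}\}$ | $\min\{T,N\sqrt{T/d}\}$ |

*Table 1: Regret guarantees, up to logarithms, when each method is tuned for its best linear regret. RMS is the root-mean-square distance from the linear model. Entry (†) needs the $(l,\beta)$ assumption with $l$ large enough. By Theorem 1, the level $T^{-1/4}$ cannot be lowered.*

**Overview of results.** Let $B$ be the regret allowed on linear instances.

1. We prove a lower bound (Theorem 1). Deviations below the level $B^{-1/2}$ in the norm $\|\cdot\|_\star$ are of no help: the worst-case regret is still $\Omega(\min\{T,NT/B\})$. The main step shows that an unknown linear parameter caps what an adaptive learner can find out about the deviation of any one arm.

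2. We give an algorithm, MRLB, with regret $O(B)$ on linear instances and $O(\sqrt{NT})$ above that level (Theorem 3). It needs no non-sparsity assumption and has no $\beta T$ term. It also keeps the optimal worst-case guarantee on all other instances.

3. Together these results locate the critical radius, up to logarithms, in every norm that is invariant under permutations and sign changes (Corollary 1).

**Related work.** The tradeoff between regret $B$ on linear instances and $NT/B$ on arbitrary ones is understood. The lower bound is in Lattimore and Szepesvári (2020, Theorem 24.4); see also Lattimore (2015). Cutkosky, Das, and Purohit (2020) attain it up to logarithms, following work on combining bandit algorithms by Agarwal et al. (2017) and Pacchiano et al. (2020). These guarantees do not improve as the instance moves away from linearity.

A second line of work treats small deviations. Under uniform error $\epsilon$, Lattimore, Szepesvári, and Weisz (2020) obtain regret $\tilde O(\sqrt{dT}+\epsilon\sqrt d\,T)$. Foster et al. (2020) adapt to an unknown error in contextual problems, and Liu, Yin, and Wang (2023) allow errors proportional to the gaps. To our knowledge, the condition of Ghosh et al. for recovering $\sqrt{NT}$ has not previously been sharpened or matched by a lower bound.

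Our test borrows three ideas. Combining a quadratic statistic with a thresholding statistic is classical in signal detection and lack-of-fit testing (Baraud 2002; Baraud, Huet, and Laurent 2003). Sampling at geometrically spaced precisions is Levin's work investment strategy (see Goldreich 2017). Kong and Valiant (2018) showed that the quality of a linear fit can be estimated from about $\sqrt d$ i.i.d. samples, and Foster, Krishnamurthy, and Luo (2019) used this phenomenon for model selection. Our simulation lemma is related to the online simulation of adaptive Gaussian queries by Smith and Thakurta (2022). Castro (2014) proves adaptive detection lower bounds without a linear nuisance parameter.

## 2 Setup & Preliminaries

Arm $i\in\{1,\dots,N\}$ has a known feature $x_i\in\mathbb R^d$. The matrix $\mathcal X=[x_1|\cdots|x_N]$ has rank $d$, and $V=\{\mathcal X^\top\theta:\theta\in\mathbb R^d\}$. An instance has mean vector $\mu\in[-1,1]^N$, and it is *linear* if $\mu\in V$. Pulling arm $A_t$ returns an independent reward $Y_t=\mu_{A_t}+\eta_t$, where $\eta_t$ is centered and $1$-sub-Gaussian. With $\mu^*=\max_i\mu_i$, the regret is $R(T)=\sum_{t\le T}(\mu^*-\mu_{A_t})$.

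Put $L=\lceil3\log T\rceil$. We assume throughout that
$$2\le N\le T,\qquad \sqrt{dTL}\le B\le\sqrt{NT}.$$
If $N>T$, the target $\sqrt{NT}$ is vacuous, and if $B>\sqrt{NT}$, MOSS already has regret $O(B)$. Our assumptions imply $N\ge dL$ and $B\ge dL$. The notation $O,\Omega,\asymp$ hides only universal constants, and a tilde also hides powers of $L$.

A norm on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes of coordinates. Such a norm is nondecreasing in the absolute value of each coordinate. Examples are $\|r\|_{L_q}=(N^{-1}\sum_i|r_i|^q)^{1/q}$, with $q=2$ giving the RMS.

**Definition 1 (Size of a deviation).** Let $r_{(1)}\ge\dots\ge r_{(N)}$ be the sorted absolute values of $r\in\mathbb R^N$. Define
$$\|r\|_\star^2=\frac1N\sum_{j\le\lceil N/d\rceil}r_{(j)}^2+\frac1{N\sqrt d}\sum_{j\le N}r_{(j)}^2,$$
$$\operatorname{dev}(\mu)=\min\{\|\mu-v\|_\star: v\in V,\ \|v\|_\infty\le2\},\qquad \epsilon(\mu)=\min_{v\in V}\|\mu-v\|_\infty .$$

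Thus the largest $1/d$ fraction of the squared errors counts in full, and the rest is discounted by $\sqrt d$. Note that $\operatorname{dev}(\mu)$ is at least the $\star$-distance from $\mu$ to $V$.

**Definition 2.** An instance has an *$(s,l)$-deviation* if every $v\in V$ satisfies $|\mu_i-v_i|\ge l$ for at least $s$ arms.

Let $\mathbf 1_s$ be a vector with $s$ ones and $N-s$ zeros. An instance with an $(s,l)$-deviation is at distance at least $\|l\mathbf 1_s\|$ from $V$ in every symmetric norm. For our norm,
$$\|l\mathbf 1_s\|_\star^2=\frac{l^2}N\Big(\min\{s,\lceil N/d\rceil\}+\frac s{\sqrt d}\Big).\tag{1}$$

We use the following bound on MOSS (Lattimore and Szepesvári 2020, Theorem 9.1). With horizon $n$, its expected regret is at most $39\sqrt{Nn}+\sum_i(\mu^*-\mu_i)$. The regret is also at most $2n$, so it is at most $41\sqrt{Nn}$ for every $n$.

## 3 Lower Bound for Linear Bandit Algorithms under Subcritical Deviation

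Our first result shows that a deviation of small $\star$-norm, whether sparse or dense, leaves the worst-case penalty intact.

**Theorem 1.** *There are universal constants $C_0,c>0$ such that, for $d\ge3$ and $N\ge C_0d$, some feature matrix depending only on $(N,d)$ has the following property. Let $1\le s\le N/16$ and $0<l\le1/4$ satisfy*
$$\|l\mathbf 1_s\|_\star\le\frac c{L\sqrt B},$$
*and suppose that $N\ge d^{3/2}$ or $s\ge d$. Let the noise be standard Gaussian. Any algorithm with expected regret at most $B$ on all linear instances has expected regret at least $c\min\{T,NT/B\}$ on some instance with an $(s,l)$-deviation.*

All formal proofs are in the appendix.

**Proof sketch.** We place the deviation on clearly suboptimal arms, so the learner can afford only $n=O(B)$ pulls to inspect it. A sparse deviation is hidden by choosing its support at random.

A dense deviation is hidden behind a random linear parameter. Repeated pulls of an arm reveal its mean, but they do not reveal how much of that mean is deviation. We show that the whole interaction can be simulated exactly in a featureless bandit that allows only $\kappa\approx n/d$ pulls per arm. There, random signs of size $l\lesssim\kappa^{-1/2}$ on a fraction $p$ of the arms produce a divergence of about $n\kappa p^2l^4$. They go unnoticed when $pl^2\lesssim\sqrt d/n$.

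The learner therefore behaves as it would on a linear instance. As in the known lower bounds, we finish by raising one neglected arm until it is optimal.

## 4 Performance of Phased Elimination Under Deviation

When no deviation is detected, we need a linear bandit method with a worst-case safeguard. Both this method and our test use small designs. A *list* $\mathcal D$ is a multiset of arms, and its Gram matrix is $G=\sum_{b\in\mathcal D}x_bx_b^\top$.

**Lemma 1.** *(a) Every nonempty set $\mathcal S$ of arms admits a list of $2d$ of its members such that $G$ is invertible on the span of $\{x_i:i\in\mathcal S\}$ and $\|x_i\|_{G^{-1}}\le1$ for all $i\in\mathcal S$.*

*(b) There is a list of at most $19d$ arms with $\|x_i\|_{G^{-1}}\le1$ for all $i$ and $G\succeq\frac dN\sum_ix_ix_i^\top$.*

*Guarded Phased Elimination* (GPE) has three stages.

1. Run MOSS with horizon $T_1=\lceil B^2/N\rceil$. Let $\nu$ be its average reward minus $\sqrt{2L/T_1}$.
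2. Start with all arms active. In phase $j=0,1,\dots$, take the list of Lemma 1(a) for the active set, pull each entry $4^j$ times, and fit least squares to these rewards. Discard the arms whose fitted mean is more than $10\sqrt L\,2^{-j}$ below that of another active arm. End this stage as soon as the sum of $\nu-Y_t$ over its rounds exceeds $232B$.
3. Run a fresh copy of MOSS, tuned to horizon $T$.

**Theorem 2.** *Over any number of rounds up to $T$, GPE has expected regret $O(B)$ if $\epsilon(\mu)\le T^{-1/2}$. On every instance its expected regret is*
$$O\Big(\sqrt{NT}+\min\big\{NT/B,\ \epsilon(\mu)\sqrt d\,TL\big\}\Big).\tag{2}$$

***Remark:*** The elimination analysis follows Lattimore, Szepesvári, and Weisz (2020). The guard resembles the test of Cutkosky, Das, and Purohit (2020), who obtained the $NT/B$ term up to logarithms. We use Theorem 2 as a subroutine.

## 5 A Linear Bandit Algorithm Robust to Supercritical Deviations

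We consider two hypotheses:
$$\mathcal H_0:\ \epsilon(\mu)\le T^{-1/2},\qquad\qquad \mathcal H_1:\ \operatorname{dev}(\mu)\ge\frac{3L^2}{\sqrt B}.$$

The Multiscale Robust Linear Bandit (MRLB) algorithm keeps the test-then-commit plan of RLB and replaces the test. Let $K$ be the smallest power of two that is at least $256B/(dL)$, so that $K\ge256$. All random arms below are drawn independently and uniformly, and every average uses fresh pulls.

### Step 1: Two independent linear fits

Take the list $\mathcal D$ of Lemma 1(b). Pull each entry $KL$ times and let $\hat\theta$ be the least squares estimate. Repeat to obtain $\hat\theta'$. Raise an alarm if $\max_i|x_i^\top\hat\theta|>3/2$.

### Step 2: Test for large errors on few arms

For each $k=1,2,4,\dots,K$, draw $dK/k$ random arms. Pull each drawn arm $i$ exactly $k$ times, and let $\bar y$ be its average reward. Raise an alarm if $|\bar y-x_i^\top\hat\theta|>9\sqrt{L/k}$.

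### Step 3: Test for small errors on many arms

Draw $m=dL$ random arms $i_1,\dots,i_m$. For each, form two averages $\bar y_j,\bar y_j'$ of $K$ pulls. Raise an alarm if
$$\Psi:=\sum_{j\le m}(\bar y_j-x_{i_j}^\top\hat\theta)(\bar y'_j-x_{i_j}^\top\hat\theta')>\frac{144L\sqrt d}K .$$
Given the arms, the two factors are independent, so the unknown noise variances do not bias $\Psi$. This lets the test detect errors smaller than the estimation error of $\hat\theta$.

> **Algorithm 1: Multiscale Robust Linear Bandit (MRLB)**
>
> 1. Given $\mathcal X$, $T$ and $B$, carry out Steps 1–3.
> 2. If an alarm was raised, play MOSS, tuned to horizon $T$, in the remaining rounds.
> 3. Otherwise play GPE in the remaining rounds.

## 6 Regret Analysis

The test takes at most $40dKL+dK\log_2(2K)=O(B)$ rounds. Lemmas 5 and 6 in the appendix show that it errs with probability $O(1/T)$ under either hypothesis. This gives our main result.

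**Theorem 3 (Regret guarantees for MRLB).** *For every feature matrix, MRLB satisfies the following.*

*(a) Under $\mathcal H_0$, $\ \mathbb ER(T)=O(B)$.*

*(b) Under $\mathcal H_1$, $\ \mathbb ER(T)\le41\sqrt{NT}+O(B)=O(\sqrt{NT})$.*

*(c) On every instance, $\mathbb ER(T)$ obeys (2). In particular, it is $O(\min\{T,NT/B\})$.*

Theorems 1 and 3 match in every symmetric norm. Define the *critical radius* of such a norm by
$$\rho_B=\max\{\|a\|:\ \|a\|_\infty\le1,\ \|a\|_\star\le B^{-1/2}\}.$$

**Corollary 1.** *There is a universal constant $C$ such that the following holds for every symmetric norm, whenever $d\ge3$, $N\ge\max\{C_0d,d^{3/2}\}$ and $B\ge C\sqrt{dTL}$.*

*(a) For every feature matrix, one algorithm, not depending on the norm, has expected regret at most $B$ on linear instances and $O(\sqrt{NT})$ on all instances at distance more than $CL^2\rho_B$ from $V$.*

*(b) For the features of Theorem 1, every algorithm with expected regret at most $B$ on linear instances has expected regret $\Omega(\min\{T,NT/B\})$ on some instance at distance at least $\rho_B/(CL^2)$ from $V$.*

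*For the $L_q$ norms,*
$$\rho_B\asymp\frac1{\sqrt B}\times\begin{cases}d^{1/4},&1\le q\le2,\\[2pt] \max\big\{d^{\frac12-\frac1{2q}},\ \min(N,B)^{\frac12-\frac1q}\big\},&2<q\le\infty.\end{cases}$$
*For $q\le2$, the condition $N\ge d^{3/2}$ is not needed.*

**Implication.** Let $\rho$ be the RMS distance from $\mu$ to $V$, so that $\operatorname{dev}(\mu)\ge d^{-1/4}\rho$. With $B=\sqrt{dTL}$, MRLB has regret $O(\sqrt{dT\log T})$ on linear instances and $O(\sqrt{NT})$ whenever $\rho\ge3L^{7/4}T^{-1/4}$. If this inequality fails, then $T<81L^7/\rho^4$. Hence every nonlinear instance satisfies
$$\mathbb ER(T)=O\big(\sqrt{NT}+L^7/\rho^4\big).$$
Sparse deviations are covered as well. By (1), an $(s,l)$-deviation with $s\le N/d$ falls under $\mathcal H_1$ once $sl^2\ge9L^4N/B$.

To compare with RLB, suppose that with probability at least $1-\beta$ a uniformly random tuple of arms satisfies
$$x_{i_{d+1}}=\sum_{j\le d}w_jx_{i_j},\qquad \Big|\mu_{i_{d+1}}-\sum_{j\le d}w_j\mu_{i_j}\Big|\ge l,\qquad 1+\|w\|_2^2\le\chi .$$
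The interpolation error is unchanged when an element of $V$ is subtracted from $\mu$. Cauchy–Schwarz therefore gives $(1-\beta)l^2\le\chi(d+1)\rho^2$. So Theorem 3(b) applies for every $\beta<1$, with no $\beta T$ term, once
$$B\ge\frac{18L^4d^{3/2}\chi}{(1-\beta)l^2}.$$
RLB also depends on the weights $w$, through the width of its prediction interval. With a small regularizer, the condition in its analysis calls for at least order $d^2\|w\|_2^2/l^2$ test rounds.

## 7 Conclusion and Future Work

For a learner with regret $B$ on linear instances, the attainable regret drops from $\min\{T,NT/B\}$ to $\sqrt{NT}$ within a polylogarithmic window around $\star$-distance $B^{-1/2}$. We have not determined the exact logarithmic factors. When $N<d^{3/2}$, our lower bound covers $L_q$ for $q\le2$ but not every symmetric norm. The lower bound also concerns worst-case features. Particular feature sets may allow cheaper tests, and finding the threshold for each given feature set remains open.

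## Appendix

We begin with two lemmas for the lower bound.

**Lemma 2 (Simulation with capped pulls).** *Let $n,\kappa\ge1$ be integers and let $\gamma>1$. Suppose that $Z=[z_1|\cdots|z_M]$ satisfies*
$$\|u\|_2^2\le(\gamma-1)\Big(\|Zu\|_2^2+\frac\kappa n\|u\|_1^2\Big)\quad\text{for all }u\in\mathbb R^M.\tag{3}$$
*Draw $\vartheta\sim\mathcal N(0,I/\kappa)$ once. A learner makes at most $n$ adaptive pulls, and a pull of arm $i$ returns $z_i^\top\vartheta+r_i+\mathcal N(0,1)$. There is a simulator, not depending on $r$, whose output has the law of the learner's transcript for every $r\in\mathbb R^M$. It accesses $r$ only through independent samples $\mathcal N(\sqrt\gamma\,r_i,1)$. It takes at most $n$ of them in total, and at most $\kappa$ for each $i$.*

*Proof.* **Whitening.** First fix the arms $A_1,\dots,A_t$, and let $\Pi_t$ have rows $e_{A_1}^\top,\dots,e_{A_t}^\top$. With $\Gamma=Z^\top Z$,
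$$Y_{1:t}\sim\mathcal N(\Pi_tr,\,C_t),\qquad C_t=I+\kappa^{-1}\Pi_t\Gamma\Pi_t^\top .$$
Let $C_t=U_tU_t^\top$ be the Cholesky factorization, with $U_t$ lower triangular. Put $W_{1:t}=U_t^{-1}Y_{1:t}$, and let $g_j^\top$ be row $j$ of $U_t^{-1}\Pi_t$. Cholesky factors are nested, so $g_j$ depends only on $A_1,\dots,A_j$. Given the past, $W_t\sim\mathcal N(g_t^\top r,1)$.

This conditional law remains valid for adaptively chosen arms, because the learner's action probabilities cancel from the posterior of $\vartheta$. Given the arms, $W_{1:t}$ and $Y_{1:t}$ determine each other. It therefore suffices to simulate the $W_t$.

**Bounding the information.** Let $J_t=\sum_{j\le t}g_jg_j^\top=\Pi_t^\top C_t^{-1}\Pi_t$, and let $k_i$ count the pulls of arm $i$ up to time $t$. The rows and columns of $J_t$ for unpulled arms vanish. Restrict all matrices to the pulled arms and write $\Lambda=\operatorname{diag}(k_i)=\Pi_t^\top\Pi_t$. The push-through identity gives
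$$J_t=(\Lambda^{-1}+\kappa^{-1}\Gamma)^{-1}.$$
By Cauchy–Schwarz, $\|u\|_1^2\le n\,u^\top\Lambda^{-1}u$. Hence (3) gives $\kappa^{-1}I\preceq(\gamma-1)J_t^{-1}$. Adding $\Lambda^{-1}\preceq J_t^{-1}$ and inverting, we obtain on all of $\mathbb R^M$
$$J_t\preceq D_t:=\gamma\operatorname{diag}(\min\{k_i,\kappa\}).$$

**The simulator.** Put $H_t=D_t-J_t\succeq0$. The simulator keeps a private vector $S_t$, with $S_0=0$. We maintain the invariant that, for every $r$ and given the transcript so far, $S_t\sim\mathcal N(H_tr,H_t)$.

The learner chooses $A_t=i$ from the transcript and its own randomness, so this choice does not alter the conditional law of $S_{t-1}$. If this is among the first $\kappa$ pulls of $i$, take a sample $O\sim\mathcal N(\sqrt\gamma r_i,1)$ and set $S'=S_{t-1}+\sqrt\gamma\,Oe_i$. Otherwise set $S'=S_{t-1}$. In both cases
$$S'\sim\mathcal N(H'r,H'),\qquad H'=D_t-J_{t-1}=H_t+g_tg_t^\top .$$

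Now consider independent variables $W\sim\mathcal N(g_t^\top r,1)$ and $S\sim\mathcal N(H_tr,H_t)$. Their joint density with respect to their law at $r=0$ is
$$\exp\big(r^\top(g_tW+S)-\tfrac12r^\top H'r\big).$$
So $g_tW+S$ is sufficient for $r$, and it has the same law as $S'$. The simulator draws $(W_t,S_t)$ from the conditional law of $(W,S)$ given $g_tW+S=S'$, which does not depend on $r$. Then $(W_t,S_t)$ has the law of $(W,S)$. Thus $W_t$ has the required law, and independence restores the invariant. ∎

**Lemma 3 (Detection with capped pulls).** *Suppose that $2M+1\le e^L$ and $8\lambda^2\kappa L\le1$. A procedure adaptively takes at most $n$ samples $\mathcal N(\lambda\zeta_i,1)$ from $M$ arms, and at most $\kappa$ from each. Let $\mathbb Q_0$ be the law of its record when $\zeta=0$. Let $\mathbb Q_1$ be the law when the $\zeta_i$ are independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. Then*
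$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le45\,p^2\lambda^4n\kappa L .$$

*Proof.* All expectations are under $\mathbb Q_0$. If arm $i$ has given $k_i$ samples with sum $u_i$, put $f_i=e^{-k_i\lambda^2/2}\cosh(\lambda u_i)$. The likelihood ratio is $\prod_i(1-p+pf_i)$, and each factor is at least $1/2$. Each $f_i$ is a martingale with mean one. Since $-\log x\le1-x+(x-1)^2$ for $x\ge1/2$,
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le p^2\sum_i\mathbb E(f_i-1)^2 .$$

A further sample of arm $i$ changes only $f_i$. The increment has conditional variance
$$e^{-k_i\lambda^2}\big[\cosh(\lambda^2)-1+(e^{\lambda^2}-1)\sinh^2(\lambda u_i)\big]\le\lambda^4+2\lambda^2\sinh^2(\lambda u_i).$$
Draw $\kappa$ samples of each arm in advance, and let $u^*$ be the largest absolute partial sum over all arms. Summing the conditional variances gives
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le p^2n\big(\lambda^4+2\lambda^2\,\mathbb E\sinh^2(\lambda u^*)\big).$$

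Doob's inequality gives $\mathbb P(u^*>t)\le2Me^{-t^2/(2\kappa)}$. Hence $\mathbb Ee^{(u^*)^2/(4\kappa)}\le1+2M\le e^L$. By Jensen's inequality, $y=(u^*)^2/(8\kappa L)$ satisfies $\mathbb Ee^{2y}\le e$. Using $\sinh^2x\le x^2e^{x^2}$ and $8\lambda^2\kappa L\le1$,
$$\mathbb E\sinh^2(\lambda u^*)\le8\lambda^2\kappa L\,\mathbb E[ye^y]\le8e\,\lambda^2\kappa L .$$
The claim follows because $1+16e<45$. ∎

## Proof of Theorem 1

**Construction.** Let $M=\lceil N/4\rceil$. Split arms $2,\dots,N$ into sets $I_1,I_2,I_3$ with $|I_1|=|I_2|=M\le|I_3|$. For $C_0$ large this is possible, and $M\ge100$. In $\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, set
$$x_1=(1,0,0),\qquad x_i=0\ \ (i\in I_1),\qquad x_i=(0,0,z_i)\ \ (i\in I_2),\qquad x_i=(0,1,0)\ \ (i\in I_3).$$

To choose the matrix $Z=[z_i]$, we use Theorem 1 of Raskutti, Wainwright, and Yu (2010). If $Z\in\mathbb R^{d'\times M}$ has independent $\mathcal N(0,1/d')$ entries, then with probability at least $1-c_1e^{-c_2d'}$, for universal $c_1,c_2>0$,
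$$\|Zu\|_2\ge\tfrac14\|u\|_2-9\sqrt{(\log M)/d'}\,\|u\|_1\quad\text{for all }u.\tag{4}$$
Take $d'=d-2$. All columns have norm at most $2$ with probability at least $1-Me^{-d'/2}$, and $Z$ has rank $d'$ almost surely. So there is a universal $d_0\ge1$ such that, when $d\ge d_0\log N$, some $Z$ has all three properties. Fix such a $Z$. When $d<d_0\log N$, fix any $Z$ of rank $d'$.

Put
$$n=\lceil400B\rceil,\qquad\Delta=\min\Big\{\frac14,\frac M{10^4B}\Big\},\qquad\mu^0=\mathcal X^\top\big(\tfrac12,\tfrac12-\Delta,\vartheta\big).$$
Stop the algorithm just before its pulls of $I_1\cup I_2$ would exceed $n$, or its pulls of $I_3$ would exceed $100B/\Delta$. Let $\mathcal E$ be the event that it is never stopped.

We will choose independent random $\vartheta$ and $r$, with $r$ supported on $I_1\cup I_2$ and $\|r\|_\infty\le l$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the stopped transcript under $\mu^0$ and $\mu^0+r$, averaged over $(\vartheta,r)$. We need three properties:

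- (i) With probability at least $0.99$, $\max_i|z_i^\top\vartheta|\le1/4$.
- (ii) With probability at least $0.99$, every $v\in V$ has $|r_i-v_i|\ge l$ on at least $s$ arms of $I_1\cup I_2$.
- (iii) $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le0.02$.

**Case 1: $s\le N/d$ or $d<d_0\log N$.** By (1),
$$sl^2/N\le\sqrt{d_0L}\,\|l\mathbf 1_s\|_\star^2\le\sqrt{d_0}\,c^2/B.$$
Take $\vartheta=0$. Let $r$ equal $l$ on a uniformly random $s$-subset of $I_1$, and zero elsewhere. Property (i) is trivial, and (ii) holds because every $v\in V$ vanishes on $I_1$. Convexity and the chain rule for relative entropy give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{nsl^2}{2M}=O(c^2).$$
So (iii) holds for small $c$.

**Case 2: $s>N/d$ and $d\ge d_0\log N$.** Now (1) gives
$$l^2\le\frac{c^2d}{BL^2},\qquad\frac{sl^2}N\le\frac{c^2\sqrt d}{BL^2}.\tag{5}$$
Set
$$\kappa=\lceil nL/d\rceil,\qquad p=\frac4M\max\{s,\ 8d\log(eM/d)\}.$$
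We have $p\le1$ when $C_0$ is large. Let $\vartheta\sim\mathcal N(0,I/\kappa)$. Let $r_i=l\zeta_i$ on $I_2$, with $\zeta$ as in Lemma 3, and let $r_i=0$ elsewhere.

Property (i) fails with probability at most $2Me^{-\kappa/128}$. This is below $0.01$ because $\kappa\ge400L$.

For (ii), Sauer's lemma shows that the patterns $(\mathbf 1\{v_i\ge0\})_{i\in I_2}$, for $v\in V$, number at most $(eM/d)^d$. Fix one pattern. Each arm of $I_2$ independently has probability $p/2$ of receiving a nonzero $r_i$ of the opposite sign, and then $|r_i-v_i|\ge l$. By the Chernoff bound, at least $pM/4\ge s$ arms do so, except with probability $e^{-pM/16}\le(eM/d)^{-2d}$. A union bound over the patterns gives (ii).

For (iii), we first claim that
$$pl^2=O\big(c^2\sqrt d/(BL)\big).\tag{6}$$
Indeed, $p=O(L\max\{s,d\}/N)$. If $s\ge d$, the second bound in (5) gives (6). Otherwise $N\ge d^{3/2}$, so $dl^2/N\le l^2/\sqrt d$, and the first bound in (5) gives (6).

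Next, $(\log M)/d'\le L/d\le\kappa/n$, so (4) implies (3) with a universal $\gamma$. Rewards from arms outside $I_2$ do not involve $(\vartheta,r)$, and we regard them as the learner's own randomness. Lemma 2 therefore applies. Put $\lambda=\sqrt\gamma\,l$. By (5), $8\lambda^2\kappa L=O(c^2)$, which is at most $1$ for small $c$. Data processing, Lemma 3 and (6) yield
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le45\gamma^2(pl^2)^2n\kappa L=O(c^4).$$
So (iii) holds for small $c$.

**From indistinguishability to regret.** On the event in (i), $\mu^0$ is a linear instance in which arm 1 is optimal. The gaps are at least $1/4$ on $I_1\cup I_2$ and equal to $\Delta$ on $I_3$. The expected numbers of pulls of these two sets are thus at most $4B$ and $B/\Delta$. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.97$. By (iii) and Pinsker's inequality, $\mathbb P_1(\mathcal E)\ge0.87$.

Let $N_h$ count the pulls of arm $h$ in the stopped run. Some $h\in I_3$ satisfies
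$$\mathbb E_1N_h\le\min\{T,100B/\Delta\}/M.$$
For this arm, $\mathbb P_1(N_h>T/2)\le2/M\le0.02$. Let $\mathbb P_2$ be the law of the stopped transcript under $\mu=\mu^0+r+2\Delta e_h$. Conditioning on $(\vartheta,r)$ and applying the chain rule,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le2\Delta^2\,\mathbb E_1N_h\le200\Delta B/M\le0.02 .$$
Hence $\mathbb P_2(\mathcal E,\ N_h\le T/2)\ge0.75$.

The events in (i) and (ii) hold together with probability at least $0.98$. So for some fixed $(\vartheta,r)$ in both events, the original algorithm pulls $h$ at most $T/2$ times with probability at least $0.73$. For this choice, $\mu\in[-1,1]^N$, and $\mu$ has an $(s,l)$-deviation because $\mu^0\in V$. Moreover $\mu_h=1/2+\Delta$, while all other means are at most $1/2$. The expected regret is at least $0.73\,\Delta T/2$, which is at least $c\min\{T,NT/B\}$ for small $c$. ∎

## Proofs of Lemma 1 and Theorem 2

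*Proof of Lemma 1.* (a) Work in the span of the features of $\mathcal S$; the case of a zero span is trivial. Choose a list of size $2d$ that maximizes $\det G$. Appending arm $i$ multiplies the determinant by $1+\|x_i\|_{G^{-1}}^2$. The leverage scores of the resulting $2d+1$ entries sum to at most $d$, so one of them is below $1/2$. Deleting that entry multiplies the determinant by more than $1/2$. Maximality forces $\|x_i\|_{G^{-1}}\le1$.

(b) We use Theorem 3.1 of Batson, Spielman, and Srivastava (2012), with their parameter equal to $4$. For any finite family $y_i\in\mathbb R^{d+1}$, it gives weights $a_i\ge0$, at most $4(d+1)$ of them nonzero, such that
$$\sum_iy_iy_i^\top\preceq\sum_ia_iy_iy_i^\top\preceq9\sum_iy_iy_i^\top .$$
Apply it to $y_i=(x_i,1)$. The last coordinate shows that $\sum_ia_i\le9N$. List arm $i$ exactly $\lceil da_i/N\rceil$ times. This uses at most $9d+4(d+1)\le17d$ entries and gives the lower bound on $G$. Finally, append the list from (a) for the set of all arms. ∎

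We record the bias of least squares on these lists. Write $\epsilon=\epsilon(\mu)$ and $\mu=\mathcal X^\top\theta+e$ with $\|e\|_\infty=\epsilon$. Put $u=G^{-1}\sum_{b\in\mathcal D}x_be_b$. The noiseless fit has residual $e_i-x_i^\top u$ at each arm covered by the list. The vector $(x_b^\top u)_b$ is an orthogonal projection of $(e_b)_b$. Therefore
$$\|u\|_G\le\epsilon\sqrt{|\mathcal D|},\qquad|e_i-x_i^\top u|\le\epsilon\big(1+\sqrt{|\mathcal D|}\big).\tag{7}$$

*Proof of Theorem 2.* Extra rounds only add regret. We may therefore let stage 1 finish and allow each later stage up to $T$ rounds.

**Stage 1.** Its expected regret is at most $41\sqrt{NT_1}=O(B)$. With probability at least $1-e^{-L}$, we have $\nu\le\mu^*$. Since $L\le N$,
$$\mathbb E(\mu^*-\nu)_+\le\frac{41\sqrt N+1+\sqrt{2L}}{\sqrt{T_1}}\le\frac{44N}B.\tag{8}$$

**Stage 2.** With probability $1-O(1/T)$, the following hold together:

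- $\nu\le\mu^*$;
- every partial sum of the noise in stage 2 has absolute value at most $\sqrt{2TL}$;
- in each completed phase $j$, the fitted mean of each active arm is within $\sqrt{2L}\,2^{-j}$ of its noiseless value.

The complement contributes $O(1)$ to the expected regret, so we work on this event.

Put $w_j=5\sqrt L\,2^{-j}$. Let $\delta=0$ if $\epsilon\le T^{-1/2}$, and $\delta=3\epsilon\sqrt d$ otherwise. A completed phase has $2d4^j\le T$, so $\sqrt{d/T}\le2^{-j}$. By (7), its fitted means are within $w_j+\delta$ of the true means.

It follows that the best active mean falls by at most $2\delta$ in each phase. Also, every survivor of phase $j$ is within $4w_j+2\delta$ of the best arm active in that phase. Thus every arm pulled in phase $j$ has gap at most $40\sqrt L\,2^{-j}+2j\delta$. The last phase $J$ has $4^J\le2T/d$, and in particular $J\le L$. The regret of stage 2 is therefore at most
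$$\sum_{j\le J}80d\sqrt L\,2^j+2L\delta T\le230B+2L\delta T.\tag{9}$$

If $\epsilon\le T^{-1/2}$, the running sum of $\nu-Y_t$ never exceeds $230B+\sqrt{2TL}\le232B$. Stage 3 is then never reached, which proves the first claim.

On any instance, write $\mu^*-\mu_{A_t}=(\mu^*-\nu)+(\nu-Y_t)+\eta_t$, and sum over all rounds of stage 2 except the last. This bounds the regret of stage 2 by
$$T(\mu^*-\nu)_++232B+\sqrt{2TL}+2.$$
By (8), its expectation is $O(NT/B)$.

**Stage 3.** This stage adds at most $41\sqrt{NT}$. Taking the better of the two bounds for stage 2 gives (2). ∎

## Auxiliary Lemmas for the Main Result (Theorem 3)

In this section we assume that the test finishes within the horizon. Then $dK\le T$ and $\log_2K\le L$. Define the deterministic vectors
$$\bar\theta=G^{-1}\sum_{b\in\mathcal D}x_b\mu_b,\qquad v=\mathcal X^\top\bar\theta,\qquad r=\mu-v .$$
Let $\tilde r=(r_{i_1},\dots,r_{i_m})$ collect the residuals at the arms of Step 3. Put $\tau=12\sqrt{L/K}$ and
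$$\omega=\frac1N\sum_i\min\{r_i^2,\tau^2\},\qquad F_k=\{i:|r_i|>12\sqrt{L/k}\}.$$

**Lemma 4.** *On every instance, the following hold together with probability $1-O(1/T)$.*

- *(E1) $|x_i^\top\hat\theta-v_i|\le\sqrt{2/K}$ for all $i$.*
- *(E2) Every arm $i$ drawn at level $k$ of Step 2 has $|\bar y-x_i^\top\hat\theta-r_i|\le3\sqrt{L/k}$.*
- *(E3) Every level $k$ with $|F_k|/N>Lk/(dK)$ draws an arm of $F_k$.*
- *(E4) $\sum_{j\le m}x_{i_j}x_{i_j}^\top\preceq3LG$.*
- *(E5) $\|\tilde r\|_2^2\ge m\omega/2-\tau^2L$.*
- *(E6) $\big|\Psi-\|\tilde r\|_2^2\big|\le\frac12\|\tilde r\|_2^2+22L\sqrt d/K$.*

*Proof.* We use $O(T)$ events, each failing with probability $O(e^{-L})$, and one event failing with probability at most $de^{-L}$.

The variable $x_i^\top(\hat\theta-\bar\theta)$ is sub-Gaussian with variance proxy $\|x_i\|_{G^{-1}}^2/(KL)\le1/(KL)$. This gives (E1). Combining it with $|\bar y-\mu_i|\le\sqrt{2L/k}$ gives (E2). In (E3), all $dK/k$ draws miss $F_k$ with probability at most $e^{-L}$.

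For (E4), we use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most one, whose mean is at most $LI$. Its norm exceeds $3L$ with probability at most $d(e^2/27)^L\le de^{-L}$. By Lemma 1(b), the matrices $G^{-1/2}x_{i_j}x_{i_j}^\top G^{-1/2}$ meet these conditions.

For (E5), the variables $X_j=\min\{r_{i_j}^2/\tau^2,1\}$ are independent and lie in $[0,1]$. Hence $\mathbb Ee^{-X_j}\le e^{-\mathbb EX_j/2}$, and Markov's inequality applied to $e^{-\sum_jX_j}$ gives the claim.

For (E6), condition on arms $i_1,\dots,i_m$ that satisfy (E4). Put $\xi_j=\bar y_j-x_{i_j}^\top\hat\theta-r_{i_j}$, and define $\xi'$ in the same way from $\bar y'$ and $\hat\theta'$. The vectors $\xi,\xi'$ are independent and centered. For a unit vector $a$, the variable $\langle a,\xi\rangle$ has variance proxy at most
$$\frac1K+\frac1{KL}\Big\|\sum_ja_jx_{i_j}\Big\|_{G^{-1}}^2\le\frac4K=:\sigma^2,$$
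and the same holds for $\xi'$. For an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\xi\|_2^2/(4\sigma^2)}=\mathbb Ee^{\langle g,\xi\rangle/(\sqrt2\sigma)}\le\mathbb Ee^{\|g\|_2^2/4}=2^{m/2}.$$
Since $L\le m$, we get $\|\xi\|_2^2\le6\sigma^2m$ except with probability $e^{-L}$. Two further sub-Gaussian bounds, the first conditional on $\xi$, give
$$|\langle\xi,\xi'\rangle|\le\sigma\|\xi\|_2\sqrt{2L}\le14L\sqrt d/K,$$
$$|\langle\tilde r,\xi+\xi'\rangle|\le2\sigma\sqrt L\,\|\tilde r\|_2\le\tfrac12\|\tilde r\|_2^2+8L/K .$$
As $\Psi=\|\tilde r\|_2^2+\langle\tilde r,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$, (E6) follows. ∎

### Analysis for $\mathcal H_0$

**Lemma 5.** *Under $\mathcal H_0$ and (E1)–(E6), no alarm is raised.*

*Proof.* We have $\epsilon\le T^{-1/2}\le(dK)^{-1/2}$. By (7) and (E4),
$$\|r\|_\infty\le\epsilon(1+\sqrt{19d})\le\frac6{\sqrt K},\qquad\|\tilde r\|_2\le\epsilon\sqrt{dL}+\sqrt{3L}\,\|u\|_G\le9\sqrt{L/K}.$$
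In Step 1, (E1) gives $|x_i^\top\hat\theta|\le1+8/\sqrt K\le3/2$. In Step 2, (E2) bounds each statistic by $6/\sqrt K+3\sqrt{L/k}\le9\sqrt{L/k}$. In Step 3, (E6) gives $\Psi\le122L/K+22L\sqrt d/K\le144L\sqrt d/K$. ∎

### Analysis for $\mathcal H_1$

**Lemma 6.** *Under (E1)–(E6), if no alarm is raised, then $\operatorname{dev}(\mu)<3L^2/\sqrt B$.*

*Proof.* Step 1 and (E1) give $\|v\|_\infty\le2$. Hence $\operatorname{dev}(\mu)\le\|r\|_\star$ and $\|r\|_\infty\le3$.

By (E2), drawing an arm of $F_k$ at level $k$ would raise an alarm. So (E3) gives $|F_k|/N\le Lk/(dK)$ at every level. Because $\|r\|_\infty\le3$, every $|r_i|>\tau$ lies in an interval $(12\sqrt{L/k},\,12\sqrt{2L/k}]$ with $k\in\{2,4,\dots,K\}$. Therefore
$$\alpha:=\frac1N\sum_{i:|r_i|>\tau}r_i^2\le\sum_{k}\frac{288L}k\cdot\frac{Lk}{dK}\le\frac{288L^3}{dK}.$$

Step 3 and (E6) give $\|\tilde r\|_2^2\le332L\sqrt d/K$. Then (E5) gives
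$$\frac\omega{\sqrt d}\le\frac2{d^{3/2}L}\Big(\frac{332L\sqrt d}K+\frac{144L^2}K\Big)\le\frac{952L}{dK}.$$

Split both sums in Definition 1 according to whether $|r_i|>\tau$. Using $\lceil N/d\rceil/N\le2/d$ and $dK\ge256B/L$, we conclude that
$$\|r\|_\star^2\le2\alpha+\frac{2\tau^2}d+\frac\omega{\sqrt d}\le\frac{1816L^3}{dK}<\frac{9L^4}B.\qquad∎$$

## Proof of Theorem 3

The test has deterministic length $O(B)$, and so contributes regret $O(B)$. If it does not finish within the horizon, all three claims follow. Otherwise the event of Lemma 4 fails with probability $O(1/T)$, which contributes $O(1)$ to the expected regret. The algorithm that follows the test uses fresh rewards.

Under $\mathcal H_0$, Lemma 5 shows that GPE is played, and Theorem 2 gives (a). Under $\mathcal H_1$, Lemma 6 shows that MOSS is played, which gives (b). Both MOSS and GPE obey (2) on every instance. Together with $B\le\sqrt{NT}\le NT/B$ and $R(T)\le2T$, this gives (c). ∎

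## Proof of Corollary 1

(a) Run MRLB with budget $B/C_1$, where $C_1\ge1$ is the constant in Theorem 3(a). Its regret on linear instances is at most $B$. Put $A=3\sqrt{C_1}L^2$. If $\mathcal H_1$ fails for this budget, then some $v\in V$ has $\|\mu-v\|_\infty\le3\le A$ and $\|\mu-v\|_\star\le A/\sqrt B$. The definition of $\rho_B$ gives $\|\mu-v\|\le A\rho_B$. Every instance farther from $V$ therefore satisfies $\mathcal H_1$.

(b) Let $a$ attain $\rho_B$, with $a_1\ge\dots\ge a_N\ge0$. Splitting the coordinates into dyadic blocks gives
$$\rho_B\le\sum_{0\le j\le\log_2N}a_{2^j}\|\mathbf 1_{2^j}\|.$$
There are at most $L$ terms, so some $s_0$ has $a_{s_0}\|\mathbf 1_{s_0}\|\ge\rho_B/L$. Take $s=\min\{s_0,\lfloor N/16\rfloor\}$ and $l=c\,a_{s_0}/L$, where we may assume $c\le1/4$. Since $s\ge s_0/32$,
$$\|l\mathbf 1_s\|_\star\le\frac cL\|a\|_\star\le\frac c{L\sqrt B},\qquad\|l\mathbf 1_s\|\ge\frac{c\,\rho_B}{32L^2}.$$
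Theorem 1 now gives the claim.

It remains to treat the $L_q$ norms. For $q\le2$, we have $\|a\|_{L_q}\le\|a\|_{L_2}\le d^{1/4}\|a\|_\star$. The constant vector with entries $d^{1/4}/\sqrt{3B}$ is feasible, so $\rho_B\asymp d^{1/4}/\sqrt B$. In this case, (b) also follows from Theorem 1 with $s=\lfloor N/16\rfloor\ge d$ and $l=c\,d^{1/4}/(L\sqrt{3B})$. That choice does not need $N\ge d^{3/2}$.

For $q>2$, split a feasible $a$ into its largest $\lceil N/d\rceil$ entries $a'$ and the remainder $a''$. Then
$$\|a'\|_{L_2}^2\le\frac1B,\qquad\|a'\|_\infty^2\le\min\Big\{1,\frac NB\Big\},\qquad\|a''\|_{L_2}^2\le\frac{\sqrt d}B,\qquad\|a''\|_\infty^2\le\frac dB .$$
The inequality $\|\cdot\|_{L_q}\le\|\cdot\|_\infty^{1-2/q}\|\cdot\|_{L_2}^{2/q}$ gives the stated upper bound on $\rho_B$. By (1), the vector $l\mathbf 1_s$ is feasible for each of the choices
$$s=\lceil N/\sqrt d\rceil,\quad l^2=\frac d{4B},\qquad\text{and}\qquad s=\lceil N/B\rceil,\quad l^2=\frac14\min\Big\{1,\frac NB\Big\}.$$
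These attain the two terms of the maximum up to constant factors. ∎
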